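# Minimum Age of Information under a Tandem of Identical Non-preemptive Servers: A Third-Moment Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Status updates, generated at will or by a Poisson process, cross $N$ servers in series, and no service can be interrupted. The service times are independent copies of a positive random variable $S$ with mean $m$ and finite nonzero variance. We show that the smallest mean age of information (AoI) over all causal policies, which may idle and discard, exceeds $Nm$ by an amount of order $\sum_{n\le N}n^{-1}\mathbb E[S^2\min(S,\sqrt n)]$. The excess is therefore logarithmic exactly when $\mathbb E[S^3]<\infty$. A local rule with one waiting place per server attains this order. When the tail of $S$ is regularly varying with index $-\alpha$, $2<\alpha<3$, we find the exact asymptotics of the excess and show that the same rule attains them.

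## I. Introduction

A status update usually passes through many gateways before it reaches its monitor. A gateway often cannot abandon a transmission once it has begun, so a fresh update may be held up by a stale one. Crossing $N$ gateways takes time $Nm$ on average even when nothing is in the way. How much additional age is unavoidable, and what must the gateways do to pay no more than that? This paper answers both questions, up to a constant factor, for identical servers with any service law of finite nonzero variance.

*Related works:* AoI was introduced in [2]. For a line of preemptive exponential servers the mean AoI is additive over the hops [3], and preemption is optimal [5]. Short non-preemptive tandems were analyzed in [4]. Our starting point is the work of Sinha, Singhvi, Mankar and Dhillon [1], who compute the mean peak AoI of $N$ bufferless exponential servers, with and without preemption. Their recursion follows only a packet and its nearest neighbor. We borrow this viewpoint, but measure the separation of the two packets in time, which removes the need for memoryless service.

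The closest work on optimal policies is by Bedewy, Sun and Shroff [5]. They prove that non-preemptive last-generated first-served scheduling is optimal among non-preemptive *work-conserving* policies. For new-better-than-used (NBU) service, they also prove that it is within $(2N-1)m$ of the best causal policy on our line. Their results allow unequal links and arbitrary arrivals. For one server, deliberate idling is known to help [6], and non-preemptive operation needs a finite second moment [6], [7]. To our knowledge, the minimum AoI of a long non-preemptive tandem with general service has not been determined. The link between lossy tandems and coalescing particles appears in the throughput analysis of [8]. We also use coalescing Brownian motions and their duality [9], [10], and the reflection formula of [11].

*Contributions:* Let $\Delta_N^*$ be the infimum of the mean AoI over all causal non-preemptive policies, and let $0<\sigma^2=\operatorname{Var}S<\infty$. We prove that
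$$\Delta_N^*-Nm\;\asymp\;B_N:=\sum_{n=1}^N\frac{\mathbb E[S^2\min(S,\sqrt n)]}{n}.$$
The lower bound holds even for a central controller with unlimited storage. The upper bound is attained by periodic sampling together with the following rule:

> If a fresher packet is waiting when a service ends, discard the packet that has just been served.

If $\mathbb P(S>x)$ is regularly varying with index $-\alpha$, $2<\alpha<3$, both the optimal excess and the excess of this rule are asymptotic to
$$c_\alpha\,\sigma N^{3/2}\,\mathbb P(S>\sigma\sqrt N),$$
with $c_\alpha$ explicit. For NBU service the rule is within $O(\ln N)$ of every causal policy, including those that abort services. In our setting this replaces the linear gap of [5] by a logarithmic one.

## II. System Model

The source is node $0$, the monitor is node $N$, and server $j$ carries updates from node $j-1$ to node $j$. The source either samples at will or receives samples from a Poisson process of rate $\lambda$. Every service lasts for an independent copy of $S>0$ and runs to completion. Throughout, $m=\mathbb ES$ and $0<\sigma^2<\infty$.

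A policy decides when each server starts a service, which stored update it carries, and which updates are discarded. It may use the whole past of the network and independent randomness. Initially the servers are idle and all nodes hold timestamp $0$. Let $U(t)$ be the freshest timestamp at the monitor. The age and the mean AoI are
$$\delta(t)=t-U(t),\qquad \Delta=\limsup_{L\to\infty}\frac1L\,\mathbb E\int_0^L\delta(t)\,dt.$$

Put $\bar F(x)=\mathbb P(S>x)$ and
$$\psi(x)=\mathbb E(S-x)^+=\int_x^\infty\bar F(y)\,dy,\qquad \Phi(x)=\mathbb E[S^2\min(S,x)].$$
Constants $c,C>0$ may depend on the law of $S$, on $\lambda$, and on the period $g$ introduced below. The function $\Phi$ is nondecreasing, $\Phi(2x)\le2\Phi(x)$, and $\Phi(x)=o(x)$. Moreover,
$$\Phi(x)\asymp\int_0^\infty y\min(y,x)\bar F(y)\,dy,\qquad B_N\asymp\sum_{n=2^i\le N/2}\Phi(\sqrt n),\qquad B_N=o(\sqrt N).\tag{1}$$

We use two standard tools.

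*Labelling.* Suppose services receive distinct labels when they start, on the basis of the past. Then the labelled durations, completed by independent copies for unused labels, form an i.i.d. array. Equivalently, the array may be drawn in advance.

*Ladder variables.* Let $X$ be the difference of two independent copies of $S$. The walk with steps $X$ has ladder epochs with tail $O(t^{-1/2})$ and ladder heights with finite mean [12, XII.7, XVIII.5]. Hence its overshoots below all levels form a tight family. If $\tau_x$ is the time that the walk from $x>0$ takes to reach $(-\infty,0]$, Wald's identity gives
$$\mathbb E\min(\tau_x,n)\le C(1+x)\sqrt n.\tag{2}$$

For $u>0$, let $T_j(u)$ be the first time that node $j$ stores a timestamp at least $u$. Let $S_j(u)$ be the duration of the first service at server $j$ that carries such a timestamp. For fixed $u$ these durations are i.i.d. We define the *lag* $Y_j(u)$ by
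$$T_j(u)=u+\sum_{i\le j}S_i(u)+Y_j(u).$$
It is nonnegative and nondecreasing in $j$. By Fubini's theorem,
$$\int_0^L\delta(t)\,dt=\int_0^L\big(\min(T_N(u),L)-u\big)\,du.\tag{3}$$
Thus the excess age is essentially the average lag.

All policies analyzed below have two properties. Equality $T_j(u)=T_j(v)$ persists at later hops, and it holds whenever $S_j(u)$ and $S_j(v)$ come from the same service.

Given $u_0>u_1>\dots>u_q$, let $J_k$ be the first $j$ with $T_j(u_k)=T_j(u_{k-1})$, and let $J_0=\infty$. Label a service $(k,j)$ if $k$ is the smallest index for which that service defines $S_j(u_k)$. This gives an i.i.d. array $(S_j^k)$ with
$$S_j(u_k)=S_j^k\qquad\text{for }j<J_k.\tag{4}$$

Let $\beta_t(x)$, for dyadic rational $x$, be standard coalescing Brownian motions with $\beta_0(x)=x$. They describe every such policy whose lag is small.

**Lemma 1.** Fix $q$ and $\eta>0$. Consider a sequence of such policies and points, with $(u_0-u_k)/(\sigma\sqrt n)\to k\eta$ and $\mathbb EY_n(u_k)=o(\sqrt n)$. Then the paths
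$$t\mapsto\frac{T_{\lfloor nt\rfloor}(u_k)-u_0-mnt}{\sigma\sqrt n},\qquad 0\le t\le1,$$
converge jointly in law to $\beta_t(-k\eta)$. For each fixed $t$, the indicators of $\{J_k>nt\}$ converge with them to those of $\{\beta_t(-k\eta)\ne\beta_t(-(k-1)\eta)\}$.

*Proof.* By Donsker's theorem, the rescaled walks of the rows of (4) converge to independent Brownian motions $w^k$ started at $-k\eta$. The lags and $\max_{j\le n}S_j(u_k)$ are $o(\sqrt n)$ in probability. So path $0$ converges to $w^0$.

Suppose the claim holds up to $k-1$. The limit of path $k-1$ is a Brownian motion independent of $w^k$. Let $\zeta$ be their meeting time. Up to and including hop $J_k$, path $k$ is within $o(1)$ of $w^k$, so it cannot join path $k-1$ before time $\zeta-o(1)$. It also never exceeds path $k-1$, whereas the two Brownian motions cross immediately after $\zeta$. Hence $J_k/n\to\zeta$ on $\{\zeta<1\}$. From hop $J_k$ on the paths coincide. Since $\zeta$ has no atoms, the induction is complete. ∎

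Let $Q(z)$ be the expected number of distinct values $\beta_1(x)$ in $[\beta_1(0)-z,\beta_1(0))$. By scaling, the corresponding mean at time $t$ is $Q(z/\sqrt t)$. The next lemma is proved in the Appendix.

**Lemma 2.** Let $\mathcal N$ be the standard normal distribution function. Then $Q(0)=0$ and
$$Q'(z)=\frac1{\sqrt\pi}\left[\mathcal N\Big(\frac{2z}{\sqrt6}\Big)-\Big(1+\frac{z^2}4\Big)e^{-z^2/4}\,\mathcal N\Big(-\frac z{\sqrt6}\Big)\right]+\frac{\sqrt3}{4\pi}\,z\,e^{-z^2/3}.$$
In particular, $Q(z)\sim3\sqrt3\,z^2/(8\pi)$ as $z\to0$, and $Q(z)\sim z/\sqrt\pi$ as $z\to\infty$.

We say that **(RV)** holds if $\bar F$ is regularly varying with index $-\alpha$ for some $2<\alpha<3$. In that case put
$$b_N=\sigma N^{3/2}\bar F(\sigma\sqrt N),\qquad c_\alpha=\frac2{3-\alpha}\int_0^\infty Q(z)z^{-\alpha}dz=\int_0^1\!\!\int_0^\infty Q(z/\sqrt t)\,z^{-\alpha}\,dz\,dt.\tag{5}$$
Lemma 2 gives $0<c_\alpha<\infty$, and Karamata's theorem gives $B_N\asymp b_N$.

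## III. Age under Forward-on-Empty Queues in Tandem

Fix any $g>m$. Under the *forward-on-empty* (FE) policy, the source hands packet $k$, containing its freshest sample, to server 1 at time $kg$. Each server has one waiting place, where a newer arrival replaces an older one. When a service ends, the server forwards the packet if the waiting place is empty. Otherwise it discards that packet and serves the waiting one. Completions are processed before simultaneous arrivals. Thus each busy period produces one output, at its end.

We give packet $k$ the nominal timestamp $kg$ and write $T_j(k)$ for $T_j(kg)$. A Poisson source is independent of the packet movements and adds at most $1/\lambda$ to the mean AoI.

Give each packet an independent service time for each server, to be used if it is served there. Each server then has no more work than a first-come first-served queue with the same arrivals. That queue is stable because $g>m$. Loynes' construction [13], applied hop by hop, gives a stationary system indexed by $k\in\mathbb Z$. The system started empty agrees with it from some packet on. We work in the stationary system and put $\rho(n)=\mathbb EY_n(0)$.

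We need the following terms.

- Packets with equal $T_j$ form a *cluster* at hop $j$. The cluster is represented by its newest packet.
- *Boundary* $b$ separates packets $b-1$ and $b$. Its *gap* is $G_j(b)=T_j(b)-T_j(b-1)$, and it is *alive* while the gap is positive.
- A *restart* is any service other than the first in its busy period. We *charge* it to the boundary just ahead of the first cluster that arrived during the preceding service.
- A restart *kicks* the boundary just ahead of the cluster that opened its busy period.

A charged boundary dies at that hop, so each boundary is charged at most once. Let $\tilde S_b$ be the i.i.d. array obtained by labelling restarts with their charged boundaries.

Suppose $b$ is alive at hop $j-1$. Let $X_j(b)$ be the service time at server $j$ of the cluster behind $b$, minus that of the cluster ahead. If $b$ survives hop $j$, the cluster ahead is served last in one busy period, and the cluster behind opens the next. Hence
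$$G_{j-1}(b)+X_j(b)>0,\qquad G_j(b)\le G_{j-1}(b)+X_j(b)+(\text{total duration of the kicks to }b\text{ at hop }j).\tag{6}$$

We first reduce the mean AoI to $\rho$.

**Lemma 3.** $\rho(n)<\infty$ for every $n$, and $\Delta_N^{\rm FE}\le Nm+\rho(N)+C$.

*Proof.* Let $[k',k'']$ be the cluster of packet $0$ at hop $n$. The cluster of $k'$ opened a busy period at every hop up to $n$. Label each opening service by its hop and by the oldest packet of its cluster. Then
$$T_n(0)\le k'g+V_{k'}+\sum_{k'<b\le k''}\tilde S_b,$$
where each $V_k$ is a sum of $n$ independent copies of $S$. Also $k''g\le T_n(0)$.

Choose $g'\in(m,g)$. Let $M_-$ and $M_+$ be the suprema of the partial sums of $\tilde S_b-g'$ on the two sides of $0$. We obtain
$$(1-g'/g)\,T_n(0)\le\sup_{k\le0}\big(V_k-(g-g')|k|\big)+M_-+M_+.$$
The right side is integrable because $\mathbb ES^2<\infty$; for $M_\pm$ this is the theorem of [14].

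The same bound holds for every packet in the system started empty. There $T_N(k)-kg$ is therefore uniformly integrable, and its mean tends to $Nm+\rho(N)$. Now apply (3). ∎

For an interval $I$ of packets, let $Z_n(I)$ count the boundaries between its packets that are alive at hop $n$. This count has exponential moments, however heavy the tail of $S$.

**Lemma 4.** For each $n$ there is a variable $Z^*$ with $\mathbb P(Z^*>x)\le Ce^{-cx}$ such that, simultaneously for all intervals $I\ni0$,
$$Z_n(I)\le C(1+|I|/\sqrt n)+Z^*.$$

*Proof.* For $0\le j\le n$, put $h_j(x)=1$ if $x\le0$, and otherwise
$$h_j(x)=1+\frac{j+\mathbb E\min(\tau_x,n-j)}{n}.$$
These functions are nondecreasing. For $x>0$ we have $h_n(x)=2$, and conditioning on the first step gives $\mathbb Eh_j(x+X)\le h_{j-1}(x)$. By (2) and the strong Markov property,
$$h_0(g)\le1+\frac C{\sqrt n},\qquad h_j(x+s)\le h_j(x)\Big(1+\frac{C(1+s)}{\sqrt n}\Big)\quad(x,s>0).\tag{7}$$

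Fix a deterministic interval $I$. At each hop, call a boundary of $I$ *counted* if it is alive and is not the hindmost alive boundary of $I$. The counted set decreases with the hop. Every kick to a boundary that remains counted is charged to a boundary of $I$.

At hop $j$, rank the boundaries counted at hop $j-1$ and form the ratios
$$\frac{h_j\big(G_{j-1}(b)+X_j(b)\big)}{h_{j-1}\big(G_{j-1}(b)\big)}.$$
Boundaries of odd rank involve disjoint pairs of clusters. Given the earlier hops, their ratios are therefore independent, with means at most one. So the product $P_1$ of all odd-rank ratios over hops $1,\dots,n$ has mean at most one. The same holds for the even-rank product $P_2$.

Apply (6) and (7) to the product of $h_j(G_j(b))$ over the counted boundaries. Since $h_j\ge1$, iteration gives
$$2^{Z_n(I)-1}\le e^{C|I|/\sqrt n}\,P_1P_2\prod_{b\in I}\Big(1+\frac{C(1+\tilde S_b)}{\sqrt n}\Big).$$
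Hölder's inequality yields $\mathbb E\,2^{Z_n(I)/3}\le2e^{C|I|/\sqrt n}$.

Finally, set
$$Z^*=\sup_{i\ge1}\big(Z_n([-i\sqrt n,i\sqrt n])-C_1i\big)^+$$
with $C_1$ large. Markov's inequality and a union bound give the required tail. ∎

Let $q_j(y)$ be the expected number of clusters that reach node $j$ during $[T_j(0)-y,T_j(0))$. These are the clusters that may block packet $0$ at the next server.

**Lemma 5.** Put $\kappa_n=1+\rho(2n)/\sqrt n$. For $n\le j<2n$, $n\le n_1\le2n$ and $y>0$,
$$q_j(y)\le C(\kappa_n+y/\sqrt n),\tag{8}$$
$$\sum_{i=n}^{2n-1}q_i(y)\le C\kappa_n(1+y)\min(1+y,\sqrt n),\tag{9}$$
$$\rho(n_1)-\rho(n)\le\sum_{i=n}^{n_1-1}\int_0^\infty q_i(y)\bar F(y)\,dy+C\kappa_n.\tag{10}$$

*Proof.* Let $I(y)$ be the interval consisting of the cluster of $0$ at hop $2n$, together with all $k\le0$ such that $T_j(k)\ge T_{j-1}(0)-y$ for some $1\le j\le2n$. Put
$$D(k)=\max_{j\le2n}|T_j(k)-kg-jm|.$$
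Then
$$k\in I(y)\ \Longrightarrow\ |k|g\le y+m+D(k)+D(0).\tag{11}$$
Doob's inequality gives $\mathbb ED(0)\le C\sqrt n+\rho(2n)$. By (11) and stationarity, $\mathbb E|I(y)|\le C(y+\kappa_n\sqrt n)$. Lemma 4 now gives
$$\nu(y):=\mathbb EZ_n(I(y))\le C(\kappa_n+y/\sqrt n).$$
Each cluster counted by $q_j(y)$ has an alive boundary of $I(y)$ just behind it. This proves (8), and also (9) when $1+y>\sqrt n$.

For smaller $y$, consider the chain $x\mapsto\min(x+X,y)$. Let $\gamma(x)$ be its expected time to reach $(-\infty,0]$ from $\min(x,y)$. Then $\gamma$ is nondecreasing, vanishes for $x\le0$, and satisfies
$$\mathbb E\gamma(x+X)\le\gamma(x)-\mathbf 1\{x\le y\}\qquad(x>0).$$
In any $C(1+y)^2$ steps the free walk descends by more than $y$ with probability bounded below. Hence $\|\gamma\|_\infty\le C(1+y)^2$.

*Activate* an alive boundary $b\le0$ at the first hop $j\in[n,2n)$ with $T_j(0)-T_j(b-1)\le y$. Apply the drift inequality and (6) to $\gamma(G_j(b))$. The expected number of hops that $b$ spends activated with $0<G_j(b)\le y$ is at most
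$$\|\gamma\|_\infty\;\mathbb E\big[\mathbf 1\{b\text{ is activated}\}+\#\{\text{later kicks to }b\text{ up to hop }2n\}\big].$$
The activated boundaries lie in $I(y)$ and are alive at hop $n$. So do the boundaries charged for these kicks, since each is either between $b$ and $0$ or in the cluster of $0$. Summing over $b$ gives $\sum_iq_i(y)\le2\|\gamma\|_\infty\nu(y)$. This completes (9).

For (10), the lag that packet $0$ gains at server $j$ has two parts. One is the remainder of the service in progress when its cluster arrives. The other consists of the restarts that follow its own service in the same busy period. Given the input to server $j$, each duration is independent of the events that start that service. We bound three contributions.

- Remainders of opening services contribute at most $\int q_{j-1}(y)\bar F(y)\,dy$ in expectation.
- A restart that precedes the arrival by at most $y$ is charged to a boundary of $I(y)$ alive at hop $n$. So remainders of restarts contribute at most $\int\nu(y)\bar F(y)\,dy\le C\kappa_n$ over all hops in $(n,2n]$.
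- Following restarts are charged to boundaries of $I(0)$ alive at hop $n$. They contribute at most $m\nu(0)\le C\kappa_n$ over these hops. ∎

In particular, (1), (9) and (10) give
$$\rho(2n)\le\rho(n)+C\,\Phi(\sqrt n)\big(1+\rho(2n)/\sqrt n\big).$$
Since $\Phi(\sqrt n)=o(\sqrt n)$ and $\rho(2n)<\infty$, for large $n$ this implies
$$\frac{\rho(2n)}{\sqrt{2n}}\le\frac45\cdot\frac{\rho(n)}{\sqrt n}+1.$$
Thus $\kappa_n$ is bounded. Summing over powers of two, we obtain
$$\rho(n)\le CB_n=o(\sqrt n).\tag{12}$$

For the exact constant we must also rule out small clusters that a finite grid of packets would miss.

**Lemma 6.** For every $z>0$, $\ \limsup_{n\to\infty}q_n(z\sigma\sqrt n)\le Q(z)$.

*Proof.* Let $I$ be an interval with $K=\lceil\eta\sigma\sqrt n/g\rceil$ boundaries, and let $n'=\lceil\varepsilon n\rceil$. Lemma 4 gives $\mathbb EZ_{n'}(I)=O(1)$ for fixed $\eta$ and $\varepsilon$.

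Kicks to boundaries of $I$ at hops in $(n',n]$ are charged to boundaries alive at $n'$. These lie in $I$ or in the hop-$n$ cluster of its last packet. By Lemma 4 and (11), the number of such kicks has mean $O(1)$, and hence so does their total duration. The expected number of boundaries of $I$ whose kicks total more than $n^{1/4}$ is therefore $o(1)$.

By (6), any other boundary survives to hop $n$ only if the walk with steps $X_j(b)$, started at $G_{n'}(b)+n^{1/4}$, stays positive. By Donsker's theorem this has conditional probability at most
$$\frac{G_{n'}(b)}{\sigma\sqrt{\pi(n-n')}}+o(1),$$
uniformly in the gap. Stationarity gives $\mathbb E\sum_bG_{n'}(b)=Kg$. Letting $n\to\infty$ and then $\varepsilon\to0$, we get $\limsup\mathbb EZ_n(I)\le\eta/\sqrt\pi$.

On the other hand, Lemma 1 and (12) give $\mathbb P(Z_n(I)\ge1)\to\operatorname{erf}(\eta/2)$. Hence
$$\limsup_n\mathbb E(Z_n(I)-1)^+\le C\eta^3.\tag{13}$$

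Now take the grid packets $0,-K,\dots,-qK$, with $q=\lceil A/\eta\rceil$, and let $y=z\sigma\sqrt n$. The clusters counted by $q_n(y)$ are of three kinds.

- Those containing a grid packet contribute at most $Q(z)+o(1)$, by Lemma 1.
- Those strictly between two grid packets contribute at most $Cq\eta^3+o(1)$, by (13).
- Those beyond the grid contribute at most $\mathbb E[Z_n(I(y));\,-qK\in I(y)]$.

By (11), (12) and Doob's $L^2$ inequality, for large $A$,
$$\mathbb E\,\#\{k\in I(y):|k|g>A\sigma\sqrt n\}\le C\sqrt n/A+o(\sqrt n).$$
Thus $|I(y)|/\sqrt n$ is uniformly integrable in $n$, and by Lemma 4 so is $Z_n(I(y))$. The third contribution therefore vanishes as $A\to\infty$. Let $n\to\infty$, then $\eta\to0$, then $A\to\infty$. ∎

Combining these results gives the performance of the rule.

**Theorem 1.** Let $0<\sigma^2<\infty$ and $g>m$. Then $\Delta_N^{\rm FE}-Nm\le CB_N$. Under (RV),
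$$\limsup_{N\to\infty}\frac{\Delta_N^{\rm FE}-Nm}{b_N}\le c_\alpha.$$

*Proof.* The first claim follows from Lemma 3 and (12). For the second, put $\ell=\sigma\sqrt N$. By (10),
$$\frac{\rho(N)}{b_N}\le\frac{\rho(\lceil\varepsilon N\rceil)+C_\varepsilon}{b_N}+\int_0^\infty\frac1N\sum_{\varepsilon N\le j<N}q_j(z\ell)\,\frac{\bar F(z\ell)}{\bar F(\ell)}\,dz.$$
By (12), the first term has upper limit at most $C\varepsilon^{(3-\alpha)/2}$.

By (9), any bounded range of $z\ell$ contributes $o(1)$ to the integral. Elsewhere, (9) and Potter's bounds dominate the integrand by
$$C_\varepsilon\min(z^2,z)\max(z^{-\alpha-\epsilon'},z^{-\alpha+\epsilon'}),$$
which is integrable for small $\epsilon'$. Lemma 6, (8) and the reverse Fatou lemma bound the upper limit of the integral by the double integral in (5). Let $\varepsilon\to0$. ∎

## IV. Age under Arbitrary Non-preemptive Policies

Call a policy *plain* if the source always holds the current timestamp, no node discards its freshest update, and every service carries the freshest update of its upstream node. Under a plain policy, the lag of $u$ is the total time that it waits at nodes. It is enough to bound the lag of such policies.

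**Lemma 7.** If a policy has mean AoI $\Delta<\infty$, then for arbitrarily large $L$ there is a plain policy with
$$\frac1L\int_0^L\mathbb EY_N(u)\,du\le\Delta-Nm+1.$$

*Proof.* Keep the schedule of services and replace their contents by the freshest updates. This gives a plain policy and does not increase the age. After time $L$, let all services in progress finish, and then pass one fresh update down the line. Let $F_L$ be the time this takes.

A server starts at most $C$ services on average in any unit interval. Its remaining service time at $L$ therefore exceeds $x$ with probability at most $C\sum_{i\ge0}\bar F(x+i)$. This bound is integrable in $x$, so the family $(F_L)$ is uniformly integrable.

By (3) and $\delta(L)\le L$,
$$\int_0^L(T_N(u)-u)\,du\le\int_0^L\delta(t)\,dt+A\,\delta(L)+LF_L\mathbf 1\{F_L>A\}.$$
Choose $A$ large. Then choose $L$ large with $\mathbb E\delta(L)\le\Delta+1$, and take expectations. ∎

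Call $u$ *$n$-regular* if
$$\max_{j\le n}\Big|\sum_{i\le j}(S_i(u)-m)\Big|\le3\sigma\sqrt n\qquad\text{and}\qquad Y_n(u)\le\sigma\sqrt n.$$
If $\mathbb EY_n(u)\le\sigma\sqrt n/100$, this has probability at least $5/6$, by the inequalities of Kolmogorov and Markov.

Two packets about $\sqrt n$ apart have a fixed chance of colliding within $n$ hops. The controller must then hold the older packet or risk blocking the newer one. The next lemma shows that either choice costs a truncated third moment.

**Lemma 8.** Let $n$ be large and even, $2n\le N$, and $v=u+10\sigma\sqrt n$. If a plain policy has $\mathbb EY_N(u),\,\mathbb EY_N(v)\le\sigma\sqrt n/100$, then
$$\sum_{w\in\{u,v\}}\mathbb E\big[Y_{2n}(w)-Y_{n/2}(w)\big]\ge c\,\mathbb E\big[\min(S,\sqrt n)^3\big].$$

*Proof.* Use (4) with $u_0=v$ and $u_1=u$. Write $a_i=S^1_{n+i}$ and $d_i=S^0_{n+i}$ for $i\ge1$. Let $\mathcal G_i$ be generated by all the randomness except $(a_l,d_l)_{l>i}$.

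Put $t_0=T_n(u)$. Let $t_0+W_0$ be the time at which $v$ would reach node $n$ if it never waited after $t_0$. The event
$$E_0=\big\{J_1>n,\ \ T_{n/2}(v)\le t_0,\ \ 3\sigma\sqrt n\le W_0\le17\sigma\sqrt n\big\}$$
belongs to $\mathcal G_0$. It holds when $u$ and $v$ are $n$-regular, so $\mathbb P(E_0)\ge2/3$. From now on we condition on $\mathcal G_0$, on $E_0$.

Let $H$ be the total waiting of $u$ and $v$ after $t_0$, at hops up to $2n$. It suffices to bound $\mathbb EH$ below. Define
$$V_i=W_{i-1}-a_i,\qquad W_i=V_i+d_i,\qquad \theta=J_1-n-1.$$
Then $(V_i)_{i\ge1}$ is a walk with steps distributed as $X$. The event $\{\theta>i\}$ is decided when the service of $u$ at hop $n+i+1$ starts, so it belongs to $\mathcal G_i$.

While the two packets are separate, the service of $v$ cannot start before that of $u$ ends. For them to merge, $u$ must wait until $v$ arrives. Therefore
$$H\ge-V_i\quad\text{for }1\le i\le\min(\theta,n),\qquad\qquad H\ge W_\theta\quad\text{if }\theta<n.\tag{14}$$
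For $0<\varepsilon\le1$, let $\zeta$ be the first $i$ with $V_i<-\varepsilon$. The central limit theorem gives $\mathbb P(\zeta\le n)\ge p$ for a constant $p>0$ independent of $\varepsilon$.

*A constant lower bound.* On $\{\zeta\le n\}$, (14) gives $H\ge\varepsilon$ unless some $1\le i<\zeta$ has $V_i\le\varepsilon$ and $d_i\le2\varepsilon$. The expected number of $i<\zeta$ with $V_i\le\varepsilon$ is at most $1/\mathbb P(X<-2\varepsilon)$. Also $d_i$ is independent of $V_1,\dots,V_i$. So the exception has probability at most
$$\mathbb P(S\le2\varepsilon)\big/\mathbb P(X<-2\varepsilon).$$
Fix $\varepsilon$ so that this is at most $p/2$. Then $\mathbb EH\ge\varepsilon p/2$.

*The third moment.* Let $O(y)$ count the indices $0\le i<\min(\theta,\zeta,n)$ with $W_i\le y$. Apply (14) at $i=\zeta$ and condition on the preceding step. This gives
$$\mathbb EH\ge\mathbb E\sum_{i<\min(\theta,\zeta,n)}\psi(W_i+\varepsilon)=\int_0^\infty\mathbb EO(y)\,\bar F(y+\varepsilon)\,dy.\tag{15}$$

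For $y_0\le y\le\sigma\sqrt n$, let $i_*$ be the first $i$ with $V_i\le2y/5$. Consider the event
$$V_i\in[y/4,y/2]\ \text{ and }\ d_i\le y/2\qquad\text{for all }i_*\le i\le i_*+c_1y^2.$$
It has probability at least $1-p/2$ if $c_1$ is small and $y_0$ is large. This follows from tightness of overshoots, Kolmogorov's inequality, and $y^2\bar F(y/2)\to0$.

Suppose this event and $\{\zeta\le n\}$ both occur. If $\theta\le i_*+c_1y^2$, then $H\ge y/4$ by (14). Otherwise $O(y)\ge c_1y^2$. Hence
$$\mathbb EO(y)\ge c_1y^2\big(p/2-4\,\mathbb EH/y\big).$$
This is at least $cy^2$ for $y\ge y_1:=\max(y_0,16\,\mathbb EH/p)$. Since $y^2\bar F(y)\le\mathbb ES^2$, (15) yields
$$\int_0^{\sigma\sqrt n}y^2\bar F(y+\varepsilon)\,dy\le y_1\mathbb ES^2+C\,\mathbb EH\le C(1+\mathbb EH).$$
The left side equals $\frac13\mathbb E[\min((S-\varepsilon)^+,\sigma\sqrt n)^3]$. Together with $\mathbb EH\ge\varepsilon p/2$, this proves the lemma. ∎

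Services longer than $\sqrt N$ can block many packets at once and need a separate bound.

**Lemma 9.** Under a plain policy, take $u_0>\dots>u_q$ and put
$$W_j^k=u_0-u_k+\sum_{i\le j}(S_i^0-S_i^k).$$
For fixed $0<\varepsilon\le1$,
$$\mathbb EY_N(u_0)\ge\sum_{k=1}^q\sum_{j=1}^N\mathbb E\Big[\psi(W^k_{j-1});\ j<J_k,\ W^k_{j-1}\ge\varepsilon k\sqrt N\Big]-o(B_N),$$
uniformly in the policy, the points and $q$.

*Proof.* If $j<J_k$, the service of $u_0$ at server $j$ starts no earlier than $T_j(u_k)$. By (4), this gives $Y_j(u_0)\ge S_j^k-W_{j-1}^k$. So $Y_N(u_0)\ge\max_{k,j}\chi_{kj}$, where
$$\chi_{kj}=(S_j^k-W_{j-1}^k)^+\,\mathbf 1\{j<J_k,\ W^k_{j-1}\ge\varepsilon k\sqrt N\}.$$
The event $\{j<J_k\}$ is decided before $S_j^k$ is used. Thus $\sum\mathbb E\chi_{kj}$ is the double sum in the statement.

For nonnegative numbers, $\max_i\chi_i\ge\sum_i\chi_i-\sum_{i\ne i'}\chi_i\mathbf 1\{\chi_{i'}>0\}$. The upper bounds $(S_j^k-\varepsilon k\sqrt N)^+$ for the $\chi_{kj}$ are independent. So the subtracted term has mean at most
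$$\Big(N\sum_{k\ge1}\psi(\varepsilon k\sqrt N)\Big)\Big(N\sum_{k\ge1}\bar F(\varepsilon k\sqrt N)\Big)\le\varepsilon^{-4}\,\Phi(\sqrt N)\,\mathbb E[S^2;S>\varepsilon\sqrt N].$$
By (1), this is $o(B_N)$. ∎

We can now prove the main result.

**Theorem 2.** Consider $N$ identical non-preemptive servers with $0<\sigma^2<\infty$, fed by a generate-at-will or Poisson source. Fix $g>m$. As $N\to\infty$,
$$\Delta_N^*-Nm\;\asymp\;\Delta_N^{\rm FE}-Nm\;\asymp\;\sum_{n=1}^N\frac{\mathbb E[S^2\min(S,\sqrt n)]}{n}.$$
If (RV) also holds, then
$$\Delta_N^*-Nm\;\sim\;\Delta_N^{\rm FE}-Nm\;\sim\;c_\alpha\,\sigma N^{3/2}\,\bar F(\sigma\sqrt N).$$

*Proof.* By Theorem 1, only the lower bounds remain. Apply Lemma 7 to a policy within $1$ of the optimum. Its average lag $e_N=L^{-1}\int_0^L\mathbb EY_N(u)\,du$ satisfies
$$e_N\le\Delta_N^*-Nm+2\le CB_N.$$
For each $N$ we take $L$ so large that the ends of $[0,L]$ are negligible in the averages below.

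We have $B_N\to\infty$ and $B_n=o(\sqrt n)$. So we can choose $K_N\to\infty$ slowly enough that $n_*=\lceil(K_NB_N)^2\rceil$ satisfies $B_{n_*}=o(B_N)$. Call $u$ *good* if $\mathbb EY_N(u)\le\sqrt{K_N}\,B_N$. This bound is $o(\sqrt{n_*})$, and a fraction $1-o(1)$ of $[0,L]$ is good.

*Collisions.* Let $\mathcal D$ be the set of powers of two in $[n_*,N/2]$. Average Lemma 8 over $u$ and sum over $n\in\mathcal D$. Each hop lies in at most two of the ranges $(n/2,2n]$, so
$$e_N\ge c\sum_{n\in\mathcal D}\mathbb E\big[\min(S,\sqrt n)^3\big].\tag{16}$$

*Long services.* Apply Lemma 9 with $u_k=u-10k\sigma\sqrt N$ and $\varepsilon=\min(1,4\sigma)$. If $u_0$, $u_{k-1}$ and $u_k$ are good, they are all $N$-regular with probability at least $1/2$. In that case $J_k>N$ and
$$4k\sigma\sqrt N\le W^k_j\le16k\sigma\sqrt N\qquad\text{for all }j\le N.$$
Averaging over $u$ and taking $q$ large gives
$$e_N\ge cN\sum_{k\ge1}\psi(16k\sigma\sqrt N)-o(B_N)\ge c\sqrt N\,\mathbb E[S^2;S>32\sigma\sqrt N]-o(B_N).\tag{17}$$

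*The order.* For every $s>0$,
$$\sum_{n\in\mathcal D}s^2\min(s,\sqrt n)\le C\sum_{n\in\mathcal D}\min(s,\sqrt n)^3+C\sqrt N\,s^2\,\mathbf 1\{s>32\sigma\sqrt N\}.$$
Indeed, the terms with $\sqrt n\ge s$ equal $s^3$ in both sums. The remaining terms on the left form a geometric series. If $s\le32\sigma\sqrt N$, the largest of them has $\sqrt n\ge cs$.

Put $s=S$ and take expectations. By (1), the left side is at least $cB_N-CB_{n_*}$. So (16) and (17) give $e_N\ge cB_N$.

*The constant.* Assume (RV), and put $\ell=\sigma\sqrt N$. Apply Lemma 9 with $u_k=u-k\eta\ell$, for fixed $q$, $\eta$ and $\varepsilon$. For a fraction $1-o(1)$ of the values of $u$, all these points are good. Lemma 1 then applies, uniformly over such $u$, because it holds along every sequence.

On $\{j<J_k\}$, the variable $W^k_{j-1}$ differs from $T_{j-1}(u_0)-T_{j-1}(u_k)$ only by lags. By Karamata's theorem,
$$\frac{\psi(x\ell)}{\ell\bar F(\ell)}\to\int_x^\infty z^{-\alpha}dz,$$
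uniformly for $x$ bounded away from $0$. Letting $N\to\infty$ and then $\varepsilon\to0$, we obtain
$$\liminf_N\frac{e_N}{b_N}\ge\int_0^1\!\!\int_0^\infty Q_{q,\eta}(t,z)\,z^{-\alpha}\,dz\,dt.$$
Here $Q_{q,\eta}(t,z)$ is the expected number of distinct values $\beta_t(-k\eta)$, $k\le q$, in $[\beta_t(0)-z,\beta_t(0))$. As the grid increases to all negative dyadic rationals, this increases to $Q(z/\sqrt t)$. By (5), the right side increases to $c_\alpha$. ∎

**Corollary 1.** In the setting of Theorem 2, $\Delta_N^*-Nm\asymp\ln N$ if and only if $\mathbb ES^3<\infty$.

**Corollary 2.** Suppose in addition that $S$ is NBU, that is, $\bar F(x+y)\le\bar F(x)\bar F(y)$. Then FE is within $O(\ln N)$ of the smallest mean AoI over all causal policies, even if these may abort services and start them afresh.

## V. Examples and Discussion

Theorem 2 gives the following orders.

| Service law, with $0<\sigma^2<\infty$ | $\Delta_N^*-Nm$ |
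|---|---|
| $\mathbb ES^3<\infty$ (exponential, gamma, lognormal) | $\asymp\ln N$ |
| $\bar F(x)\asymp x^{-3}$ | $\asymp(\ln N)^2$ |
| $\bar F(x)\sim Ax^{-\alpha}$, $2<\alpha<3$ | $\sim c_\alpha A\,\sigma^{1-\alpha}N^{(3-\alpha)/2}$ |
| $\bar F(x)\asymp(x\ln x)^{-2}$ | $\asymp\sqrt N/\ln N$ |

For a single server, the second moment decides whether the age is finite. The third moment enters a tandem through repeated exposure. Before two packets merge, they spend about $y^2$ hops within time $y$ of each other. At each of these hops a service of length about $y$ can cost the newer packet about $y$.

FE needs no feedback, no timestamps at the relays and no knowledge of $N$. Only the source needs an upper bound on $m$. The rule falls outside the work-conserving class of [5], because it leaves a server idle although a packet has just crossed the preceding link.

The results also apply to a multicast tree with one identical server per link. Each path from the root is a copy of our line, and any policy for the tree restricts to a randomized policy for that path. So one rule attains the bounds of Theorem 2 at all deep nodes simultaneously.

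## VI. Conclusion

For identical non-preemptive servers with any service law of finite nonzero variance, we determined the order of the unavoidable excess age and showed that a local rule attains it. The excess is logarithmic exactly when the third moment is finite. For regularly varying tails with $2<\alpha<3$, the rule also attains the optimal leading constant. We have not determined that constant outside this range, and we have not treated unequal servers or peak age. Unlike the policies of [1], the rule uses one waiting place per server.

## Appendix

*Proof of Lemma 2.* We use two known facts [9], [10]. The set $\Xi$ of values $\beta_1(x)$ is locally finite. Also, the array $\mathbf 1\{\beta_1(x)\le y\}$ has the same finite-dimensional laws as $\mathbf 1\{x\le\hat\beta(y)\}$, where $\hat\beta(y)$ denotes the time-one positions of coalescing Brownian motions started at the points $y$.

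Let $M(z)$ be the number of points of $\Xi$ in $[\beta_1(0)-z,\beta_1(0))$. Put
$$M_\varepsilon(z)=\frac1\varepsilon\int\mathbf 1\big\{\Xi\cap(y-\varepsilon,y]\ne\emptyset,\ \ y<\beta_1(0)\le y+z\big\}\,dy.$$
Then $M_\varepsilon(z)\to M(z)$ as $\varepsilon\to0$, and $M_\varepsilon(z)\le M(z+\varepsilon)$. Duality and translation invariance give
$$\mathbb EM_\varepsilon(z)=\varepsilon^{-1}\,\mathbb E\big[\hat\beta(z)-\hat\beta(0);\ \hat\beta(-\varepsilon)<\hat\beta(0)\big].$$

Only paths with no collision contribute. By the reflection formula [11], the right side equals $\varepsilon^{-1}\mathbb Ef(\xi_1-\varepsilon,\xi_2,\xi_3+z)$. Here the $\xi_i$ are independent standard normals, and
$$f(x)=\sum_{(i,j,k)\text{ cyclic}}\operatorname{sgn}(x_j-x_i)\big(x_k-\max(x_i,x_j)\big)^+$$
is the antisymmetric extension of $x_3-x_2$ from $\{x_1<x_2<x_3\}$.

The expectation vanishes at $\varepsilon=0$. With $\delta_0$ the Dirac mass, the distributional derivative of $f$ is given by
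$$-\partial_1f=2\delta_0(x_1-x_2)(x_3-x_1)^+-2\delta_0(x_1-x_3)(x_2-x_1)^++\mathbf 1\{x_3\text{ is smallest}\}-\mathbf 1\{x_2\text{ is smallest}\}.$$
Let $\xi$ be normal with mean $0$ and variance $3/2$, and let $P(z)=\mathbb P(z+\xi_3<\min(\xi_1,\xi_2))$. It follows that
$$\lim_{\varepsilon\to0}\mathbb EM_\varepsilon(z)=\frac{\mathbb E(\xi+z)^+-e^{-z^2/4}\,\mathbb E(\xi-z/2)^+}{\sqrt\pi}+\frac{3P(z)-1}2.$$
This limit is continuous in $z$. Fatou's lemma and $M_\varepsilon(z)\le M(z+\varepsilon)$ therefore identify it with $Q(z)$. Finally,
$$P'(z)=-\pi^{-1/2}e^{-z^2/4}\,\mathcal N(-z/\sqrt6),$$
and differentiation gives the stated formula. ∎

*Proof of Corollary 1.* Since $\Phi(x)$ increases to $\mathbb ES^3$, we have $B_N/\ln N\to\mathbb ES^3\in(0,\infty]$. ∎

*Proof of Corollary 2.* An NBU law has an exponentially decaying tail. So $\Delta_N^{\rm FE}\le Nm+O(\ln N)$ by Theorem 1, and it remains to show that every policy has $\Delta\ge Nm$.

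Fix $u$ and $j$. Condition on the past at $T_{j-1}(u)$, and on all randomness except the durations of the services at server $j$ that carry a timestamp at least $u$. Until one of these services succeeds, their schedule is deterministic. Suppose it runs them for times $x_1,x_2,\dots$ within the next $t$ time units. The probability that none succeeds is
$$\prod_i\bar F(x_i)\ge\bar F\Big(\sum_ix_i\Big)\ge\bar F(t).$$
Thus $T_N(u)-u$ stochastically dominates a sum of $N$ independent copies of $S$. By (3), $\Delta\ge Nm$. ∎
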